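# On the Gaussian limits of the empirical distribution function for continuous-time stationary processes

Claude

*Autonomous unpublished manuscript*

We ask which Gaussian processes arise as the limit of the empirical process of a continuous-time strongly mixing stationary process with a given marginal distribution function $F$. The candidates are the centred Gaussian processes whose paths are uniformly continuous functions of $F$ vanishing at $\pm\infty$. Suppose that the mixing coefficient must be $\mathcal O(t^{-\gamma})$ with $0<\gamma\le 1$, or $\mathcal O((\log t)^{-\gamma})$ with $\gamma>1$. Then a candidate is a limit if and only if the elements of its Cameron–Martin space that are Lipschitz with respect to $F$ are dense in that space. Unless the marginal law has finite support, both ranges of exponents are sharp: the class is strictly smaller at integrable rates, and every candidate is a limit at the rate $1/\log t$. For all polynomial rates we also determine the limits of finite rank and the possible supports of the limit law.

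Keywords: Cameron–Martin space; central limit theorem; continuous time; empirical distribution function; Gaussian process; mixing rate; stationary process

## 1. Introduction

Limit theorems for empirical distribution functions start from a stationary process and produce a Gaussian process. Here we go in the other direction. We fix the marginal distribution function $F$ and ask which Gaussian processes can be produced in continuous time.

For independent observations the limit is always the Brownian bridge composed with $F$. For weakly dependent sequences, a series of lagged covariances is added to the covariance of the bridge (Billingsley 1968; Rio 2000; Dehling *et al.* 2009). For a continuous-time stationary process $X$, put

$$\hat F_T(x):=\frac1T\int_0^T\mathbb I_{\{X_t\le x\}}\,\mathrm dt,\qquad \hat G_T:=\sqrt T(\hat F_T-F).$$

Suppose that the strong-mixing coefficient satisfies $\alpha(t)=\mathcal O(t^{-\gamma})$ with $\gamma>1$. Dehay (2005, Theorem 5.2) proved that $\hat G_T$ then converges in law, for the uniform metric, to a centred Gaussian process $G$. The paths of $G$ are uniformly continuous for $\rho(x,y):=|F(x)-F(y)|$, and its covariance is

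$$\int_0^\infty\big(\mathrm P\{X_0\le x,X_t\le y\}+\mathrm P\{X_0\le y,X_t\le x\}-2F(x)F(y)\big)\,\mathrm dt.$$

For scalar diffusions, van der Vaart and van Zanten (2005) gave necessary and sufficient conditions for such convergence, with an explicit covariance.

The integral above has no Brownian bridge term, so one might expect $G$ to be arbitrary. It is not. Let $F$ be uniform on $[0,1]$ and let $Z$ be standard normal. We shall see that $Zx(1-x)$ is the limit for an exponentially mixing process, and that every fractional Brownian bridge is a limit with $\alpha(t)=\mathcal O(1/t)$. However, $Z\sqrt{x(1-x)}$, which has the variance of the Brownian bridge, is not a limit at any polynomial mixing rate.

Let $\mathcal G$ be the class of centred Gaussian processes with $\rho$-uniformly continuous paths vanishing at $\pm\infty$. Let $\mathcal L$ consist of those whose Cameron–Martin space has a dense set of $\rho$-Lipschitz elements. We prove the following, without assuming that $F$ is continuous.

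1. If $\alpha(t)=\mathcal O((\log t)^{-\gamma})$ for some $\gamma>1$, every limit in $\mathcal G$ belongs to $\mathcal L$.
2. Every member of $\mathcal L$ is a limit with $\alpha(t)=\mathcal O(a(t))$, for any non-increasing, non-integrable function $a(t)\ge e^{-t}$.
3. Every member of $\mathcal G$ is a limit with $\alpha(t)=\mathcal O(1/\log t)$.

The class of limits is therefore the same for all rates from $(\log t)^{-\gamma}$, $\gamma>1$, to $1/t$. For integrable rates, which include those of Dehay's theorem, we do not obtain the whole class. We show that it is strictly smaller than $\mathcal L$ when the marginal law has infinite support. For rates no faster than exponential, we find its finite-rank members and the supports of its members.

The closest earlier inverse results that we know concern partial sums of one function on an ergodic system (Burton and Denker 1987; Thouvenot and Weiss 2012). They prescribe neither the marginal law nor the mixing rate. Our proofs adapt several classical devices. Summing errors over dyadic scales goes back to Ibragimov (1975). Superposing rarely active components on separated time scales is familiar from counterexamples to the central limit theorem (Herrndorf 1983; Bradley 2007). Controlling a Gaussian process through the phase of an analytic function is due to Helson and Sarason (1967).

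Section 2 gives equivalent descriptions of $\mathcal L$ and some examples. Section 3 proves statement 1 by showing that the asymptotic variance is lower semicontinuous in $\mathrm L^1$. Section 4 constructs processes with a prescribed limit. Section 5 shows that the rates are sharp, and the proof of statement 3 occupies Section 6.

## 2. Background and hypotheses

Throughout, $F$ is an arbitrary distribution function with law $\mu$. Processes are measurable and probability spaces are complete. For two $\sigma$-fields put

$$\alpha(\mathcal A,\mathcal B):=\sup\{|\mathrm P(U\cap V)-\mathrm P(U)\mathrm P(V)|:U\in\mathcal A,\ V\in\mathcal B\}.$$

The coefficient $\alpha(t)$ of $X$ is the supremum over $s$ of this quantity for $\sigma\{X_u,u\le s\}$ and $\sigma\{X_u,u\ge s+t\}$. Suppose that, outside a fixed event $E$, each event of $\mathcal A$ agrees with an event of $\mathcal A'$ and each event of $\mathcal B$ agrees with an event of $\mathcal B'$. Then

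$$\alpha(\mathcal A,\mathcal B)\le\alpha(\mathcal A',\mathcal B')+3\,\mathrm P(E).\tag{2.1}$$

Let $\mathbb U_0$ be the space of functions $h\circ F$, where $h$ is continuous on $[0,1]$ and $h(0)=h(1)=0$. With the uniform norm $\|\cdot\|$ it is a separable Banach space. For $H\in\mathbb U_0$, let $\operatorname{Lip}(H)$ be the least $K$ such that $|H(x)-H(y)|\le K\rho(x,y)$ for all $x,y$. We call $H$ *Lipschitz* if $\operatorname{Lip}(H)<\infty$. In that case $\|H\|\le\operatorname{Lip}(H)$, and

$$H(x)=\int_{(-\infty,x]}g\,\mathrm d\mu,\qquad\text{where } |g|\le\operatorname{Lip}(H)\text{ and }\int g\,\mathrm d\mu=0.\tag{2.2}$$

The Lipschitz functions are dense in $\mathbb U_0$.

The class $\mathcal G$ consists of the centred Gaussian random elements of $\mathbb U_0$, identified when they have the same law. For $G\in\mathcal G$, let $\mathcal H$ be the closed span of the variables $G(x)$ in $\mathrm L^2(\mathrm P)$. The *Cameron–Martin space* of $G$ consists of the functions $H_Z(x):=\mathrm E\{ZG(x)\}$, $Z\in\mathcal H$, with the norm $\|Z\|_2$. Its dimension is the *rank* of $G$, and its closure in $\mathbb U_0$ is the support of $G$. For any orthonormal basis $(Z_k)$ of $\mathcal H$,

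$$\mathrm E\Big\|G-\sum_{k\le n}Z_kH_{Z_k}\Big\|\to0\tag{2.3}$$

(see Bogachev 1998, Sections 3.5 and 3.6).

For a step function $f=c_0+\sum_ic_i\mathbb I_{(-\infty,x_i]}$, put $G(f):=\sum_ic_iG(x_i)$ and $q(f):=\mathrm E\,G(f)^2$. These depend only on the class of $f$ in $\mathrm L^1(\mu)$. With the same notation,

$$\hat G_T(f)=T^{-1/2}\int_0^T\Big\{f(X_t)-\int f\,\mathrm d\mu\Big\}\mathrm dt.$$

A *rate* is a non-increasing function $a:[0,\infty)\to(0,\infty)$ with $e^{-t}=\mathcal O(a(t))$. Only its behaviour at infinity matters. We write $G\in\mathcal G(a)$ if $G\in\mathcal G$ and some stationary process with marginal $F$ and $\alpha(t)=\mathcal O(a(t))$ satisfies $\hat G_T\to G$ in law for the uniform metric. Our negative results use only finite-dimensional convergence.

We shall need the following logarithmic mixing condition, for a rate or for $\alpha(\cdot)$ itself:

(LM) $\displaystyle\int_1^\infty a(t)^\kappa\,\frac{\mathrm dt}t<\infty$ for some $0<\kappa<1$.

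It holds whenever $a(t)=\mathcal O((\log t)^{-\gamma})$ with $\gamma>1$. In particular, it holds for all polynomial rates and all integrable rates.

**Lemma 2.1.** *For $G\in\mathcal G$ the following conditions are equivalent. They define the class $\mathcal L$.*

(L1) *The Lipschitz elements of the Cameron–Martin space are dense in it for the Hilbert norm.*

(L2) *$G$ has the law of a series $\sum_kZ_kH_k$, convergent in mean in $\mathbb U_0$, where the $Z_k$ are independent standard normal variables and the $H_k$ are Lipschitz.*

(L3) *$q(f)\le\liminf q(f_n)$ whenever $f_n,f$ are step functions and $f_n\to f$ in $\mathrm L^1(\mu)$.*

(L4) *There is a constant $c$ such that $q(f)\le c\liminf q(f_n)$ for all such $f_n,f$.*

*Proof.* Under (L1), Gram–Schmidt orthogonalization gives an orthonormal basis of Lipschitz functions, and (2.3) gives (L2). Under (L2), formula (2.2) gives $q(f)=\sum_k(\int fg_k\,\mathrm d\mu)^2$ with each $g_k$ bounded. Thus (L3) follows from Fatou's lemma. Clearly (L3) implies (L4).

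Assume (L4). Let $N(f)$ be the infimum of $\liminf q(f_n)^{1/2}$ over all sequences of step functions tending to $f$ in $\mathrm L^1(\mu)$. Then $N$ is a lower semicontinuous seminorm, and $N^2\le q\le cN^2$. By the Hahn–Banach theorem, $N$ is the supremum of the functionals $\ell(f)=\int fg\,\mathrm d\mu$ with $g$ bounded and $|\ell|\le N$.

Since $\ell^2\le q$, each such functional has the form $\ell(f)=\mathrm E\{ZG(f)\}$ with $Z\in\mathcal H$ and $\|Z\|_2\le1$. The function $H_Z$ is Lipschitz because $g$ is bounded. Let $P$ be the orthogonal projection of $\mathcal H$ on the closure of $\{Z:H_Z\text{ is Lipschitz}\}$. We obtain

$$\|G(f)\|_2^2\le cN(f)^2\le c\|PG(f)\|_2^2.$$

By density, $\|Z\|_2^2\le c\|PZ\|_2^2$ on $\mathcal H$. Hence $P$ is the identity, which is (L1). □

In the next two remarks $F$ is uniform on $[0,1]$.

*Remark 1.* Let $B$ be a fractional Brownian motion of index $\nu\in(0,1)$, and let $G(x)=B(x)-xB(1)$. With $\bar f:=\int_0^1f$, the spectral representation of $B$ gives

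$$q(f)=c_\nu\int_{\mathbb R}\Big|\int_0^1\{f(x)-\bar f\}e^{iux}\,\mathrm dx\Big|^2|u|^{1-2\nu}\,\mathrm du.$$

Fatou's lemma gives (L3), so $G\in\mathcal L$.

*Remark 2.* Let $B$ be a Brownian bridge, $Z$ an independent standard normal variable and $H\in\mathbb U_0$. Then $B+ZH\in\mathcal L$ if and only if $H$ is absolutely continuous with $H'\in\mathrm L^2$. Indeed, for such $H$ the Cameron–Martin space is that of $B$, with an equivalent norm. Otherwise it is the orthogonal sum of that space and $\mathbb RH$, and all its Lipschitz elements lie in the first summand.

## 3. Lower semicontinuity of the asymptotic variance

**Theorem 3.1.** *Let $X$ be a stationary process with marginal $F$ whose mixing coefficient satisfies* (LM). *If the finite-dimensional distributions of $\hat G_T$ converge to those of $G\in\mathcal G$, then $G\in\mathcal L$.*

For fixed $T$, the variable $\hat G_T(f)$ depends continuously on $f\in\mathrm L^1(\mu)$. We shall show, uniformly in $f$, that fluctuations present at a large time $T$ cannot disappear later. This requires a bounded substitute for the variance which loses very little under convolution.

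### 3.1. A truncated variance

Fix an integer $r\ge1$ such that $r/(r+1)\ge\kappa$, and put

$$\Phi(x):=x^2(1+x^{2r})^{-1/r}.$$

The function $\Phi$ is smooth and increases with $|x|$, while $\Phi(x)/x^2$ decreases with $|x|$. Also $\frac12(x^2\wedge1)\le\Phi(x)\le x^2\wedge1$. Since $1-\Phi$ and its first two derivatives are square integrable, Plancherel's theorem and the Cauchy–Schwarz inequality give

$$1-\Phi(x)=\int_{\mathbb R}\cos(ux)\,\omega(u)\,\mathrm du,\qquad\int_{\mathbb R}(1+|u|)|\omega(u)|\,\mathrm du<\infty.\tag{3.1}$$

In this section $c,c_1,c_2$ denote positive constants depending only on $r$.

**Lemma 3.2.** *Let $\xi,\xi'$ be independent, identically distributed and symmetric. If $\mathrm E\,\Phi(\xi)\ge m\ge0$, then*

$$\mathrm E\,\Phi\big((\xi+\xi')/\sqrt2\big)\ge m-cm^{r+1}.$$

*Proof.* The function $2\Phi(x)-\Phi(\sqrt2x)$ is positive for $x\ne0$. It has exact order $x^{2r+2}$ at zero and tends to 1 at infinity. Therefore

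$$2\Phi(x)\ge\Phi(\sqrt2x)+c_1\Phi(x)^{r+1}.$$

We also have

$$\big|\tfrac12\{\Phi(x+y)+\Phi(x-y)\}-\Phi(x)-\Phi(y)\big|\le c_2\{\Phi(x)^r\Phi(y)+\Phi(x)\Phi(y)^r\}.$$

To check this, assume $|y|\le|x|$. If $|x|\ge1$, the left-hand side is $\mathcal O(y^2\wedge1)$, because $\Phi$ and $\Phi''$ are bounded. If $|x|\le1$, replace $\Phi(z)$ by $\Phi(z)-z^2$, which leaves the left-hand side unchanged. This function is $\mathcal O(z^{2r+2})$ and its second derivative is $\mathcal O(z^{2r})$, so the left-hand side is $\mathcal O(x^{2r}y^2)$.

Since $\Phi$ increases with $|x|$, we may multiply $\xi,\xi'$ by a constant in $[0,1]$ and assume that $\mathrm E\,\Phi(\xi)=m$. Put $M:=\mathrm E\{\Phi(\xi/\sqrt2)^{r+1}\}$. The symmetry of $\xi'$, the two inequalities above and Jensen's inequality give

$$\mathrm E\,\Phi\big((\xi+\xi')/\sqrt2\big)\ge m+c_1M-2c_2\,mM^{r/(r+1)}.$$

By Young's inequality, $2c_2\,mM^{r/(r+1)}\le c_1M+cm^{r+1}$. □

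### 3.2. Proof of Theorem 3.1

Let $f$ be a step function with $\int|f|\,\mathrm d\mu\le1$. Put

$$\psi_T(u):=\Big|\mathrm E\exp\Big(iu\int_0^Tf(X_t)\,\mathrm dt\Big)\Big|^2,\qquad\eta(T):=\alpha(T^{1/4})+T^{-1/4}.$$

Take $T\ge16$, so that $\eta(T)\le1$. Divide $[0,nT]$ into $n$ blocks of length $T$, and delete the last $T^{1/4}$ units of each block. The integral over a deleted piece has first absolute moment at most $T^{1/4}$.

For complex variables of modulus at most 1, the covariance is at most 16 times the mixing coefficient. Hence the characteristic function of the sum over the shortened blocks differs from the product of their characteristic functions by at most $16n\alpha(T^{1/4})$ (Volkonskii and Rozanov 1959). It follows that

$$\big|\psi_{nT}(u/\sqrt T)-\psi_T(u/\sqrt T)^n\big|\le32\,n(1+|u|)\,\eta(T).\tag{3.2}$$

Let $\hat G'_T$ be an independent copy of $\hat G_T$. For $k\ge0$ put

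$$T_k:=2^kT,\qquad\eta_k:=\eta(T_k),\qquad\xi_k:=\hat G_{T_k}(f)-\hat G'_{T_k}(f).$$

The characteristic function of $\xi_k$ is $\psi_{T_k}(u/\sqrt{T_k})$. If $\xi_k'$ is an independent copy of $\xi_k$, then (3.1) and (3.2) give

$$\big|\mathrm E\,\Phi(\theta\xi_{k+1})-\mathrm E\,\Phi\big(\theta(\xi_k+\xi_k')/\sqrt2\big)\big|\le c\eta_k,\qquad0<\theta\le1.\tag{3.3}$$

Define $\theta_0:=1$, $\theta_{k+1}:=\eta_k^{1/(2r+2)}$ and

$$Q_k:=\min\{1,\ \theta_k^{-2}\,\mathrm E\,\Phi(\theta_k\xi_k)\}.$$

As $\theta_{k+1}\le\theta_k$ and $\Phi(x)/x^2$ decreases with $|x|$, we have $\mathrm E\,\Phi(\theta_{k+1}\xi_k)\ge\theta_{k+1}^2Q_k$. Lemma 3.2 and (3.3) then yield $\mathrm E\,\Phi(\theta_{k+1}\xi_{k+1})\ge\theta_{k+1}^2Q_k-c\eta_k$. Hence

$$Q_{k+1}\ge Q_k-c\,\eta_k^{r/(r+1)}.\tag{3.4}$$

Next let $n_k:=\lceil\theta_k^{-2}\rceil$. Then $n_k\theta_k^2\to1$ and $n_k\eta_k\to0$. By (3.2) and the convergence in law of $\hat G_{n_kT_k}(f)$,

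$$\psi_{T_k}\big(u\theta_k/\sqrt{T_k}\big)^{n_k}\to e^{-u^2q(f)}\qquad\text{uniformly for }0\le u\le1.$$

Using $\Phi(x)\le7\int_0^1(1-\cos ux)\,\mathrm du$ and $n(1-\psi)\le-\log\psi^n$, we get $\limsup Q_k\le\frac73q(f)$. Summing (3.4), we conclude that

$$\mathrm E\,\Phi\big(\hat G_T(f)-\hat G'_T(f)\big)\le3q(f)+c\sum_{k\ge0}\eta(2^kT)^{r/(r+1)}.\tag{3.5}$$

The last term does not depend on $f$. By (LM) and the monotonicity of $\alpha(\cdot)$, it tends to zero as $T\to\infty$.

Finally, let $f_n,f$ be step functions with $f_n\to f$ in $\mathrm L^1(\mu)$. For small $\epsilon>0$, inequality (3.5) applies to all the functions $\epsilon f_n$. Letting $n\to\infty$ and then $T\to\infty$ gives

$$\mathrm E\,\Phi\big(\epsilon\sqrt{2q(f)}\,Z\big)\le3\epsilon^2\liminf q(f_n),$$

where $Z$ is standard normal. Dividing by $\epsilon^2$ and letting $\epsilon\to0$, we obtain (L4). □

## 4. Processes with a prescribed limit

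### 4.1. Prescribing the occupation measure

An *input of size* $\delta$ is a centred $\mathbb U_0$-valued process $\{A(t),t\in\mathbb R\}$ with stationary increments such that $A(0)=0$ and

$$\operatorname{Lip}\{A(t)-A(s)\}\le\delta|t-s|\qquad\text{for all }s,t.$$

Let $\alpha_A(t)$ be the mixing coefficient between its increments on $(-\infty,0]$ and its increments on $[t,\infty)$.

**Lemma 4.1.** *For every input $A$ of size $1/2$ there is a stationary process $X$ with marginal $F$ such that $\hat G_T$ takes values in $\mathbb U_0$ and*

$$\mathrm E\big\|\hat G_T-T^{-1/2}A(T)\big\|\le T^{-1/2},\qquad\alpha(t)\le\alpha_A(t/3)+6e^{-t}.$$

*Proof.* Let $\Pi$ be a Poisson process of intensity 3 on $\mathbb R$, independent of $A$. For consecutive points $s<t$ of $\Pi$, the size condition ensures that

$$F_{s,t}:=F+\frac{A(t)-A(s)}{t-s}$$

is a distribution function. Using its generalized inverse, define

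$$X_u:=F_{s,t}^{-1}\Big(\frac{u-s}{t-s}\Big),\qquad s<u<t,$$

and put $X_u:=0$ for $u\in\Pi$. This process is measurable and stationary, and $\int_s^t\mathbb I_{\{X_u\le x\}}\,\mathrm du=(t-s)F_{s,t}(x)$. In particular, its occupation measure on a bounded interval is dominated by a multiple of $\mu$, so $\hat G_T\in\mathbb U_0$.

The function $R(T):=T(\hat F_T-F)-A(T)$ has the same value at all positive points of $\Pi$. Moreover, $R(0)=0$ and $\|R(T)-R(T')\|\le\frac32|T-T'|$. The mean distance from a fixed time to the next point of $\Pi$ is $1/3$, so $\mathrm E\|R(T)\|\le1$. This is the first bound. It also gives $T|\mathrm P\{X_0\le x\}-F(x)|\le1$ for every $T$, so the marginal is $F$.

Outside an event of probability at most $2e^{-t}$, the process $\Pi$ meets both $(0,t/3)$ and $(2t/3,t)$. In that case $\{X_u,u\le0\}$ is determined by $\Pi$ and the increments of $A$ on $(-\infty,t/3]$. Likewise, $\{X_u,u\ge t\}$ is determined by them on $[2t/3,\infty)$. The two parts of $\Pi$ are independent of each other and of $A$. Conditioning on $\Pi$ and applying (2.1) gives the second bound. □

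For random elements of $\mathbb U_0$, let $d(\xi,\zeta)$ be the infimum of $\mathrm E\|\xi-\zeta\|$ over all couplings. Convergence for $d$ implies convergence in law, and $d$ is subadditive for sums of independent terms.

### 4.2. Non-integrable rates

**Theorem 4.2.** *If $a$ is a rate with $\int_0^\infty a(t)\,\mathrm dt=\infty$, then $\mathcal L\subset\mathcal G(a)$. If $a$ also satisfies* (LM), *then*

$$\mathcal G(a)=\mathcal L.$$

*Proof.* By Theorem 3.1, only the first assertion needs proof. We begin with an auxiliary process.

Fix $\epsilon>0$ and an integer $J\ge1$. Put $c_j:=\min\{1,\epsilon a(3j)\}$ for $1\le j\le J$, and $c_{J+1}:=0$. Independently for each $j\le J$, place intervals of length $j$ on $\mathbb R$, with left endpoints forming a Poisson process of intensity $(c_j-c_{j+1})/j$. The mean number of intervals covering $[0,t]$ is

$$p(t)=\sum_{j\le J}(c_j-c_{j+1})(1-t/j)^+\le\min\{1,\epsilon a(3t)\}.\tag{4.1}$$

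Give the intervals independent marks with a common symmetric law on $\mathbb Z$. Let $Y(t)$ be the mark of the interval covering $t$ if there is exactly one, and let $Y(t):=0$ otherwise. The process $Y$ is stationary and $J$-dependent.

The probability that one interval covers both $0$ and $t$, and no other covers either, is $w(t):=p(t)e^{p(t)-2p(0)}$. Thus

$$V:=2\int_0^\infty w(t)\,\mathrm dt\ge2e^{-2}\int_0^\infty p(t)\,\mathrm dt=e^{-2}\sum_{j\le J}c_j.$$

Since $a$ is not integrable, we can make $V$ as large as we wish by increasing $J$.

For a bounded odd function $\ell$ on $\mathbb Z$, put $U_T(\ell):=(VT)^{-1/2}\int_0^T\ell(Y(t))\,\mathrm dt$. These variables are centred. If $m$ denotes a mark, then

$$\mathrm E\{U_T(\ell)U_T(\ell')\}=\mathrm E\{\ell(m)\ell'(m)\}\;\frac2V\int_0^T\Big(1-\frac tT\Big)w(t)\,\mathrm dt.\tag{4.2}$$

The factor multiplying $\mathrm E\{\ell(m)\ell'(m)\}$ lies in $[0,1]$ and tends to 1. By $J$-dependence, any finite family of the $U_T(\ell)$ is asymptotically jointly normal.

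Now let $G=\sum_{k\ge1}Z_kH_k$ as in (L2), allowing zero terms. We choose independent inputs $A_k$ and times $1=T_1<T_2<\cdots$ inductively. Given $T_k$, take an auxiliary process $Y_k$ with marks $\pm1$ and $\epsilon=2^{-k}$. Choose its constant $V_k$ so large that

$$A_k(t):=V_k^{-1/2}\Big(\int_0^tY_k(u)\,\mathrm du\Big)H_k$$

has size $2^{-k-1}T_k^{-1/2}$. Then

$$\|A_k(T)\|\le2^{-k}\sqrt T\quad(T\le T_k),\qquad\mathrm E\|A_k(T)\|\le\|H_k\|\sqrt T\quad(T>0).$$

Asymptotic normality and the bounded second moments in (4.2) give

$$d_k(T):=d\big(T^{-1/2}A_k(T),Z_kH_k\big)\to0.$$

Choose $T_{k+1}>T_k+1$ such that $d_k(T)\le2^{-k}$ for all $T\ge T_{k+1}$.

The sum $A:=\sum_kA_k$ is an input of size $1/2$. For $T_j\le T<T_{j+1}$,

$$d\big(T^{-1/2}A(T),G\big)\le\sum_{k<j}d_k(T)+\|H_j\|+2^{-j}+\mathrm E\Big\|\sum_{k\ge j}Z_kH_k\Big\|.$$

As $T\to\infty$, the first sum tends to zero by dominated convergence. The other terms tend to zero because $j\to\infty$ and the series for $G$ converges in mean.

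By (4.1), the probability that some interval of some $Y_k$ covers $[0,t]$ is at most $a(3t)$. Outside this event, the increments of $A$ before $0$ and after $t$ are determined by disjoint parts of the marked Poisson processes. Hence $\alpha_A(t)\le3a(3t)$ by (2.1). Lemma 4.1 now provides a process with limit $G$ and $\alpha(t)\le3a(t)+6e^{-t}$. □

At these rates the variance function $\sigma^2(x):=\operatorname{var}G(x)$ is unconstrained.

**Corollary 4.3.** *Every non-negative $v\in\mathbb U_0$ is the variance function of some $G\in\mathcal L$, and hence of a limit at any non-integrable rate.*

*Proof.* Put $v_0:=v$. Choose inductively a Lipschitz function $H_k$ such that $v_k:=v_{k-1}-H_k^2$ satisfies $0\le v_k\le4^{-k}$. One may take $H_k=(H-\epsilon)^+$, where $H$ is Lipschitz, $\|H-\sqrt{v_{k-1}}\|\le\epsilon$ and $\epsilon$ is small. Then $\sum\|H_k\|<\infty$ and $\sum H_k^2=v$. Take $G=\sum Z_kH_k$. □

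### 4.3. Exponential mixing

**Proposition 4.4.** *If $\sum_k\operatorname{Lip}(H_k)^2<\infty$ and the $Z_k$ are independent standard normal variables, then $\sum_kZ_kH_k\in\mathcal G(e^{-t})$.*

*Proof.* If all the $H_k$ vanish, use $A=0$ in Lemma 4.1. Otherwise discard the zero terms, and put $K_k:=\operatorname{Lip}(H_k)$ and $K^2:=\sum K_k^2$.

Take the auxiliary process of the proof of Theorem 4.2 with $a\equiv1$, $\epsilon=1$ and $V\ge4K^2$. Let its marks take each of the values $\pm k$ with probability $K_k^2/(2K^2)$. The odd functions $\ell_k:=(K/K_k)(\mathbb I_{\{k\}}-\mathbb I_{\{-k\}})$ are orthonormal for this law. The process

$$A(t):=V^{-1/2}\sum_k\Big(\int_0^t\ell_k(Y(u))\,\mathrm du\Big)H_k$$

is an input of size $1/2$, and $\alpha_A(t)=0$ for $t>J$.

We have $T^{-1/2}A(T)=\sum_kU_T(\ell_k)H_k$, and each finite partial sum converges in law to the corresponding Gaussian sum. By (2.2) and (4.2),

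$$\mathrm E\Big\|\sum_{k>n}U_T(\ell_k)H_k\Big\|^2\le\mathrm E\int\Big(\sum_{k>n}U_T(\ell_k)g_k\Big)^2\mathrm d\mu\le\sum_{k>n}K_k^2,$$

uniformly in $T$. The same bound holds with $Z_k$ in place of $U_T(\ell_k)$. Lemma 4.1 finishes the proof. □

The next statement covers, in particular, the rates $t^{-\gamma}$ with $\gamma>1$.

**Corollary 4.5.** *Let $a$ be any rate satisfying* (LM).

(i) *A process $G\in\mathcal G$ of finite rank belongs to $\mathcal G(a)$ if and only if its paths are almost surely Lipschitz.*

(ii) *A closed linear subspace $E\subset\mathbb U_0$ is the support of some $G\in\mathcal G(a)$ if and only if its Lipschitz elements are dense in it.*

*Proof.* Necessity follows from Theorem 3.1 and (L1), since the support is the closure of the Cameron–Martin space. Sufficiency follows from Proposition 4.4. For (ii), choose functions $H_k$ spanning a dense subspace of $E$, scaled so that $\operatorname{Lip}(H_k)\le2^{-k}$. □

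## 5. Sharpness of the rates

If $\mu$ has finite support, Proposition 4.4 gives $\mathcal G(a)=\mathcal L=\mathcal G$ for every rate. In all other cases the class of limits changes at both ends of the range in Theorem 4.2.

**Theorem 5.1.** *For every $F$, we have $\mathcal G(1/\log t)=\mathcal G$.*

The proof is given in Section 6.

**Proposition 5.2.** *If $\mu$ has infinite support and $a$ is an integrable rate, then $\mathcal G(a)\subsetneq\mathcal L\subsetneq\mathcal G$.*

*Proof.* The first inclusion follows from Theorem 3.1. Choose points $x_j$ such that $u_j:=F(x_j)$ is a strictly monotone sequence in $(0,1)$. Put $h(u_j):=j^{-1/2}$ for even $j$ and $h(u_j):=0$ for odd $j$. Interpolate linearly between consecutive $u_j$, and put $h:=0$ elsewhere. Then $H:=h\circ F$ belongs to $\mathbb U_0$ and

$$\sum_j\{H(x_{j+1})-H(x_j)\}^2=\infty.\tag{5.1}$$

Thus $H$ is not Lipschitz, and $ZH\in\mathcal G\setminus\mathcal L$.

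By Corollary 4.3, some $G\in\mathcal L$ has variance function $H^2$. Suppose that $G\in\mathcal G(a)$. The covariance inequality and Fatou's lemma give $q(f)\le8\int_0^\infty\alpha(t)\,\mathrm dt$ for step functions with $|f|\le1$. Let $I_j$ be the right-closed interval between $x_j$ and $x_{j+1}$. Averaging over the signs in $f=\sum_{j\le n}\pm\mathbb I_{I_j}$ shows that $\sum_jq(\mathbb I_{I_j})<\infty$. Since $q(\mathbb I_{I_j})\ge\{H(x_{j+1})-H(x_j)\}^2$, this contradicts (5.1). □

**Corollary 5.3.** *Assume that $\mu$ has infinite support, and let $\gamma>0$. Then $\mathcal G(t^{-\gamma})=\mathcal L$ if and only if $\gamma\le1$, and $\mathcal G((\log t)^{-\gamma})=\mathcal L$ if and only if $\gamma>1$.*

## 6. Proof of Theorem 5.1

We superpose Lipschitz approximations of $G$, each carried mainly by its own band of low frequencies. The spectral densities vary slowly enough for the sum to be mixing. In this section $c$ denotes absolute constants.

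By (2.3) and the density of the Lipschitz functions in $\mathbb U_0$, there are Lipschitz functions $e_{n,j}$, $1\le j\le m_n$, such that

$$G_n:=\sum_{j\le m_n}Z_je_{n,j}\qquad\text{satisfies}\qquad d(G_n,G)\le2^{-n},\quad n\ge1.$$

Choose $b_n>0$ with $b_n\sum_j\operatorname{Lip}(e_{n,j})\le2^{-n-1}$.

*The spectral densities.* Let $1\le\tau_1<\tau_2<\cdots$ tend to infinity; their growth will be fixed below. For $\operatorname{Re}z\ge0$, $z\ne0$, put

$$W(z):=\log(e+1/z),\qquad\Theta_n(z):=\frac{(\tau_{n+1}-\tau_n)W(z)}{(1+z)^2\{W(z)+\tau_n\}\{W(z)+\tau_{n+1}\}}.$$

Here $\operatorname{Re}W\ge1$ and $|\operatorname{Im}W|\le\pi/2$. With $\vartheta:=\arg W$, we have $\cos(\vartheta/2)(|W|+\tau)\le|W+\tau|\le|W|+\tau$ for $\tau\ge0$. Consequently,

$$\Delta_n\le|1+z|^2|\Theta_n|\le\frac{\Delta_n}{\cos^2(\vartheta/2)}\le2\Delta_n,\qquad\Delta_n:=\frac{|W|}{|W|+\tau_n}-\frac{|W|}{|W|+\tau_{n+1}}.\tag{6.1}$$

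Define the even functions $f_n(\lambda):=|\Theta_n(i\lambda)|$. As $z\to0$ we have $|W|\to\infty$ and $\vartheta\to0$. Since the sum of the $\Delta_n$ telescopes,

$$\sum_nf_n\le2,\qquad\lim_{\lambda\to0}f_n(\lambda)=0,\qquad\lim_{\lambda\to0}\sum_nf_n(\lambda)=1.\tag{6.2}$$

The bound $\Delta_n\le|W|/\tau_n$ also gives

$$f_n(\lambda)\le c\tau_n^{-1}|\lambda|^{-1/4},\qquad\int_{\mathbb R}f_n(\lambda)\,\mathrm d\lambda\le c\tau_n^{-1}.\tag{6.3}$$

Let $Y_{n,j}$ be independent centred stationary Gaussian processes with covariance $(2\pi)^{-1}\int e^{i\lambda t}f_n(\lambda)\,\mathrm d\lambda$, and put $B_{n,j}(t):=\int_0^tY_{n,j}(u)\,\mathrm du$. With the Fejér kernel $K_T(\lambda):=(1-\cos T\lambda)/(\pi T\lambda^2)$,

$$v_n(T):=T^{-1}\operatorname{var}B_{n,j}(T)=\int_{\mathbb R}K_T(\lambda)f_n(\lambda)\,\mathrm d\lambda.$$

By (6.2), we have $v_n(T)\le2$, $v_n(T)\to0$ and $\sum_nv_n(T)\to1$.

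The sums $T^{-1/2}\sum_jB_{n,j}(T)e_{n,j}$ are independent and have the laws of $v_n(T)^{1/2}G_n$. Coupling them with multiples of independent copies of $G$, we obtain

$$d\Big(T^{-1/2}\sum_{n,j}B_{n,j}(T)e_{n,j},\,G\Big)\le\sum_n2^{-n}v_n(T)^{1/2}+\Big|\Big(\sum_nv_n(T)\Big)^{1/2}-1\Big|\,\mathrm E\|G\|\to0.\tag{6.4}$$

*Mixing of the Gaussian family.* For $\tau\ge0$ let $\vartheta_\tau(\lambda):=\arg\{W(i\lambda)+\tau\}$, with $\vartheta_\tau(0):=0$. Uniformly in $\tau$,

$$|\vartheta_\tau'(\lambda)|\le\frac1{|\lambda|}\quad(\lambda\ne0),\qquad|\vartheta_\tau(\lambda)|\le\frac{\pi}{2\log(1/|\lambda|)}\quad(0<|\lambda|<1).$$

Let $|\lambda-\lambda'|\le h$ with $h$ small. Using the first bound if $|\lambda|\ge2\sqrt h$ and the second otherwise, we get $|\vartheta_\tau(\lambda)-\vartheta_\tau(\lambda')|\le c/\log(1/h)$.

The argument of $\Theta_n(i\lambda)$ is $\vartheta_0-\vartheta_{\tau_n}-\vartheta_{\tau_{n+1}}-2\arctan\lambda$. Hence the unimodular functions $\chi_n(\lambda):=f_n(\lambda)/\Theta_n(i\lambda)$ satisfy a bound of the same form, uniformly in $n$. Splitting the convolution at distance $t^{-1/2}$ gives, for large $t$,

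$$\sup_n\|\chi_n-K_t*\chi_n\|_\infty\le c/\log t.\tag{6.5}$$

The function $\Theta_n$ is analytic in the right half-plane, continuous up to its boundary, and bounded by $2|1+z|^{-2}$. By Cauchy's theorem, $\int e^{-i\lambda s}\Theta_n(i\lambda)\,\mathrm d\lambda=0$ for $s\ge0$. The Fourier transform of $K_t$ is supported in $[-t,t]$, so Fubini's theorem gives

$$\int_{\mathbb R}e^{-i\lambda s}\,\Theta_n(i\lambda)\,(K_t*\chi_n)(\lambda)\,\mathrm d\lambda=0,\qquad s\ge t.$$

Consider finite sums $\xi=\sum_kx_kY_{n,j}(s_k)$ and $\zeta=\sum_ly_lY_{n,j}(t_l)$, with $s_k\le0$ and $t_l\ge t$. Put $P(\lambda):=\sum_kx_ke^{i\lambda s_k}$ and $Q(\lambda):=\sum_ly_le^{i\lambda t_l}$. The last identity, (6.5) and the Cauchy–Schwarz inequality yield

$$|\mathrm E\,\xi\zeta|=\frac1{2\pi}\Big|\int_{\mathbb R}P\bar Q\,\Theta_n(i\lambda)\,(\chi_n-K_t*\chi_n)\,\mathrm d\lambda\Big|\le\frac c{\log t}\|\xi\|_2\|\zeta\|_2.$$

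By independence and the Cauchy–Schwarz inequality, the same bound holds for linear combinations involving several pairs $(n,j)$.

For two jointly Gaussian linear spaces, the mixing coefficient of the generated $\sigma$-fields is at most the supremum of the correlations between the spaces (Kolmogorov and Rozanov 1960). The whole family $(Y_{n,j})$ is therefore strongly mixing, with coefficient $\mathcal O(1/\log t)$.

*Passage to an input.* The $Y_{n,j}$ are unbounded, so Lemma 4.1 does not yet apply. Put

$$M_{n,j}:=\sup_{u\in\mathbb R}\frac{|B_{n,j}(u)|}{(1+|u|)^{3/4}}\le\sup_{k\in\mathbb Z}\frac{|B_{n,j}(k)|+\int_{k-1}^{k+1}|Y_{n,j}(u)|\,\mathrm du}{(1+|k|)^{3/4}}.$$

By (6.3), $\operatorname{var}B_{n,j}(k)\le c\tau_n^{-1}|k|^{5/4}$ and $\operatorname{var}Y_{n,j}(u)\le c\tau_n^{-1}$. Bounding the supremum of the tenth powers by their sum, and using Gaussian moments, we get

$$\mathrm E\,M_{n,j}^{10}\le c\tau_n^{-5}\sum_{k\in\mathbb Z}(1+|k|)^{-5/4}.$$

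We now fix the $\tau_n$ so large that $\|M_{n,j}\|_{10}\le2^{-n}b_n/m_n$.

Replace $B_{n,j}$ by its least $b_n$-Lipschitz majorant

$$\Lambda_{n,j}(s):=\sup_{u\in\mathbb R}\{B_{n,j}(u)-b_n|u-s|\}$$

(see Abramson and Evans 2014 for such envelopes of Lévy processes). The difference $\Lambda_{n,j}-B_{n,j}$ is non-negative, and it is jointly stationary with $Y_{n,j}$. Young's inequality gives $\Lambda_{n,j}(0)\le b_n+M_{n,j}^4/b_n^3$, so the mean of this difference is at most $2b_n$. Therefore

$$A(t):=\sum_{n,j}\{\Lambda_{n,j}(t)-\Lambda_{n,j}(0)\}\,e_{n,j}$$

is an input of size $1/2$, and

$$\mathrm E\Big\|A(T)-\sum_{n,j}B_{n,j}(T)e_{n,j}\Big\|\le4\sum_{n,j}b_n\|e_{n,j}\|\le2.$$

Together with (6.4), this shows that $T^{-1/2}A(T)\to G$ in law.

It remains to bound $\alpha_A$. Let $t\ge1$. By Markov's inequality, outside an event of probability at most $4t^{-1/4}$ we have $M_{n,j}\le b_nt^{1/4}/4$ for all $n,j$. Let $s\le-2t$, $u\ge-t$ and $D:=u-s$. Then $D\ge t$, $1+|u|\le2D$ and $1+|s|\le3D$. Outside the exceptional event it follows that

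$$|B_{n,j}(u)-B_{n,j}(s)|\le4M_{n,j}D^{3/4}\le b_nD.$$

The supremum defining $\Lambda_{n,j}(s)$ may thus be restricted to $u\le-t$. Hence the increments of $A$ on $(-\infty,-2t]$ are determined by the Gaussian family on $(-\infty,-t]$. In the same way, those on $[2t,\infty)$ are determined by the family on $[t,\infty)$. By (2.1), for large $t$,

$$\alpha_A(4t)\le\frac c{\log t}+12\,t^{-1/4}.$$

Lemma 4.1 gives a stationary process with marginal $F$, limit $G$ and $\alpha(t)=\mathcal O(1/\log t)$. □
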